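# Verifying Error-Tolerant Decentralized State Estimation: Global Errors Preserve Decidability, One Local Error Can Destroy It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete event system is watched by observation sites that send their logs to a coordinator. Sun, Hadjicostis, and Li showed how to estimate the state when the logs carry errors of bounded total cost, made either globally (before the events are distributed to the sites) or locally (in each log separately). We ask a design-time question: can some logs, of any length and delivered at one synchronization, leave the coordinator unable to decide between two given sets of states? Fix the architecture, the error costs, and the budget. Under global errors, the problem is NL-complete if the graph of jointly observed events has no induced four-vertex path and no induced pair of disjoint edges, and it is undecidable otherwise, whatever the budget. Under local errors, the undecidable architectures stay undecidable, and on the others the budget matters. If costs depend only on the type of error, or if replacements are excluded, the problem is NL-complete below an explicit, possibly infinite, threshold and undecidable from the threshold on. For arbitrary costs we obtain two explicit bounds, which may differ. With two sites, three events, and unit costs, every fixed number of global errors is tractable, while one local error is undecidable. If log lengths are capped by a number given in binary, the tractable cases remain in NL and the undecidable cases become PSPACE-hard.

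## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Sigma_i$, $\Sigma_{\mathcal I}$ | Events observed by site $i$, and by at least one site |
| $I(\alpha,\beta)$ | Sites that observe both $\alpha$ and $\beta$ |
| $u\sim v$ | $u$ and $v$ have the same error-free logs |
| $[R]$, $[R_i]$ | Global and local error relation matrices (ERMs) |
| $c$ | Error budget |
| $\mu$, $\nu$ | Budget bounds for tractability and undecidability |

## I. Introduction

Large engineered systems are often monitored through logs that are recorded at separate locations and merged later. Such logs lose the relative order of events seen at different places, and faults or attacks may corrupt them. Before deployment, a designer needs to know whether the merged logs will always separate, for example, safe states from unsafe ones.

For discrete event systems (DESs), centralized estimation under errors of bounded cost is studied in [1]. Sun, Hadjicostis, and Li [2] treat the decentralized case, in which observation sites (OSs) report their logs to a coordinator. They distinguish *global* errors, which act on the event sequence before it is projected to the OSs, from *local* errors, which act on the individual logs. For a fixed architecture and budget, their algorithms compute the estimate from given logs in polynomial time under either type of error. They do not consider verification over all possible logs. Their later work [3] verifies opacity for error-free sites with finite memory.

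Without errors, the verification problem is essentially joint observability, which Tripakis [4] proved undecidable. The closest result to ours is due to Aalbersberg and Hoogeboom [5]: disjointness of regular trace languages is decidable exactly when the independence relation is a transitive forest. This identifies the architectures that can be verified in the absence of errors, which we call *tame*. Recent work treats infinite traces [6] and sites that send messages from a finite alphabet [7], in both cases without errors.

In this paper, we ask whether errors move the boundary found in [5]. The main contributions are as follows.

First, global errors do not move it. For every ERM and every fixed budget, verification is NL-complete on tame architectures and undecidable on all others (Theorem 1).

Second, local errors do move it. We define two numbers $\mu\le\nu$ from the architecture and the local ERMs. On a tame architecture, verification is NL-complete for budgets below $\mu$ and undecidable for budgets from $\nu$ on (Theorem 2). The two numbers coincide for costs that depend only on the type of error, for arbitrary costs without replacements, and for the local ERMs used as an example in [2]. In these cases every architecture and budget is classified (Corollary 1).

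Third, the hardness survives two natural relaxations: approximating the tolerated budget (Theorem 3) and capping the length of the logs (Theorem 4).

Several of our tools have earlier sources. Induction on transitive forests with counters or semilinear sets appears in [5], [8], [9], and polynomial bounds for semilinear sets in fixed dimension appear in [10]. Automata that compare words with bounded lag are standard [11] and are applied to edit distance in [12]. The arithmetic encoding of machines goes back to Minsky [13] and Conway [14]. The main new steps are to show that cheap local errors keep two runs within bounded lag after reordering, and that errors of cost $\nu$ are enough to simulate an arbitrary computation.

## II. Preliminaries

### A. System Model

A system is a nondeterministic finite automaton (NFA) $G=(Q,\Sigma,\delta,Q_0)$. Auxiliary NFAs may have transitions labeled by the empty word $\epsilon$. We write $|u|_\alpha$ for the number of occurrences of $\alpha$ in $u$, and $\alpha_p$ for the $p$-th of them. The natural projection onto $\{\alpha,\beta\}$ is $P_{\alpha\beta}$.

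NL is nondeterministic logarithmic space. It is contained in polynomial time and, by the Immerman–Szelepcsényi theorem, closed under complement.

### B. Observation Architectures

An *architecture* is a tuple $(\Sigma_1,\dots,\Sigma_m)$ of subsets of $\Sigma$ with nonempty union $\Sigma_{\mathcal I}$. The projections onto $\Sigma_i$ and $\Sigma_{\mathcal I}$ are $P_i$ and $P_{\mathcal I}$. Let
$$I(\alpha,\beta)=\{i\mid \alpha,\beta\in\Sigma_i\}.$$
The *sharing graph* has vertex set $\Sigma_{\mathcal I}$, and distinct events $\alpha,\beta$ are *adjacent* in it if $I(\alpha,\beta)\ne\emptyset$.

For $u,v\in\Sigma_{\mathcal I}^*$, write $u\sim v$ if $P_i(u)=P_i(v)$ for all $i$. Every $\Sigma_i$ is a clique and every edge lies in some $\Sigma_i$, which gives the following description.

**Fact 1.** We have $u\sim v$ if and only if $u$ and $v$ contain the same occurrences and order any two occurrences of adjacent events in the same way.

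**Definition 1.** An architecture is *tame* if no four vertices of its sharing graph induce a path or a pair of disjoint edges.

Equivalently, the complement of the sharing graph has no induced path or cycle on four vertices. Such graphs are the transitive forests of [5]. We use Wolk's theorem [15]: a finite connected graph with no induced path or cycle on four vertices has a vertex adjacent to all the others.

## III. Error Model and the Verification Problem

We use the error model of [2]. An ERM over an alphabet $\Gamma$ is a matrix indexed by $\Gamma\cup\{\epsilon\}$. Its diagonal is zero, and its other entries are positive integers or $\infty$. *Unit costs* means that all off-diagonal entries equal 1.

A *script* from $\omega$ to $\omega'$ is a sequence of pairs $(\sigma,\sigma')\neq(\epsilon,\epsilon)$ over $\Gamma\cup\{\epsilon\}$ whose first components spell $\omega$ and whose second components spell $\omega'$. Its cost is the sum of the corresponding entries. A pair with $\sigma\neq\sigma'$ is an *error action*: a deletion, an insertion, or a replacement. It *involves* $\sigma$ and $\sigma'$.

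A word $u\in\Sigma_{\mathcal I}^*$ *can produce* the logs $\tau=(\tau^{(1)},\dots,\tau^{(m)})$ with budget $c\in\mathbb Z_{\ge0}$ in the following cases.

1. *Global errors*, with an ERM $[R]$ over $\Sigma_{\mathcal I}$: a script of cost at most $c$ leads from $u$ to a word $\omega$ with $P_i(\omega)=\tau^{(i)}$ for all $i$.
2. *Local errors*, with ERMs $[R_i]$ over $\Sigma_i$: there are scripts from $P_i(u)$ to $\tau^{(i)}$, one for each $i$, of total cost at most $c$.

A state $q$ appears in the estimate $\mathcal E^c_g(\tau,Q_0)$ or $\mathcal E^c_l(\tau,Q_0)$ of [2] exactly when some string $t$ leads from $Q_0$ to $q$ and $P_{\mathcal I}(t)$ can produce $\tau$ under the corresponding type of error.

**Problem 1** (Error-tolerant distinguishability). Fix an architecture, a type of error, the ERMs, and a budget $c$. Given $G$ and disjoint sets $Q_1,Q_2\subseteq Q$, decide whether they are *distinguishable*, meaning that no $\tau$ has an estimate containing both a state of $Q_1$ and a state of $Q_2$.

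As in [2], we consider one synchronization. The length of the logs is unrestricted until Section VI.

Call two words *confusable* if they can produce a common $\tau$. Let $L_j\subseteq\Sigma_{\mathcal I}^*$ be the projection of the set of strings that lead from $Q_0$ to $Q_j$. Then $Q_1$ and $Q_2$ are distinguishable exactly when $L_1\times L_2$ contains no confusable pair. Any two regular languages over $\Sigma_{\mathcal I}$ arise in this way: take the disjoint union of their NFAs and label the $\epsilon$-transitions by an unobservable event.

## IV. Verification Under Global Errors

The proofs of all lemmas and theorems are in the Appendix.

### A. Tame Architectures

We represent a pair of words by an interleaving. Let $\bar\Sigma_{\mathcal I}$ be a barred copy of $\Sigma_{\mathcal I}$. For a word $z$ over $\Sigma_{\mathcal I}\cup\bar\Sigma_{\mathcal I}$, let $\lambda(z)$ be its unbarred subsequence, and let $\rho(z)$ be its barred subsequence with the bars removed. The *lag* of $\alpha$ after a prefix $z'$ is $|z'|_\alpha-|z'|_{\bar\alpha}$.

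**Definition 2.** A word $z$ is *balanced* if all lags are zero at its end and, whenever a letter $\alpha$ or $\bar\alpha$ is read, every event adjacent to $\alpha$ has lag zero.

**Lemma 1.** On a tame architecture, $u\sim v$ if and only if $(u,v)=(\lambda(z),\rho(z))$ for some balanced word $z$.

Thus equality of the logs can be checked with one counter per event. The next lemma shows that polynomially bounded counters suffice.

**Lemma 2.** Fix a tame architecture. There is a polynomial $p$ such that, if two NFAs with at most $n$ states accept words $u$ and $v$ with $u\sim v$, then they accept such words of length at most $p(n)$. Whether they do can be decided in NL.

### B. Architectures That Are Not Tame

A *step language* is a regular language $W\subseteq\{\alpha,\gamma\}^*$, given by an NFA. Write $y\to x$ if some word of $W$ has $y$ letters $\gamma$ and $x$ letters $\alpha$. We say that $W$ *terminates* if there is a chain $1\to\cdots\to0$.

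**Lemma 3.**

1. Termination of step languages is undecidable.
2. Termination is PSPACE-hard when the input also contains a number $M$ in binary that is promised to bound all numbers reachable from 1.

An architecture that is not tame has distinct events $\alpha,\beta,\gamma,\eta$ such that $\alpha\beta$ and $\gamma\eta$ are edges, while $\alpha\gamma$, $\alpha\eta$, and $\beta\gamma$ are not. Given $W$ and $N\ge0$, put $K=8N+5$ and
$$L_1=\big(\eta(\alpha\gamma)^*\beta\big)^*,\qquad L_2=\big(\alpha\eta\beta\,(W\eta\beta)^*\big)^K.\tag{1}$$

**Lemma 4.** If $W$ terminates, then $u\sim v$ for some $(u,v)\in L_1\times L_2$. Otherwise, no pair in $L_1\times L_2$ is confusable with budget $N$, under either type of error and any ERMs.

Global errors can be absorbed into the system without changing its events, as in the modified system $G_g$ of [2]. Together with the lemmas above, this gives the classification.

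**Theorem 1.** For every global ERM and every budget, Problem 1 under global errors is NL-complete if the architecture is tame and undecidable otherwise. On tame architectures it stays in NL when the budget is part of the input, in unary.

## V. Verification Under Local Errors

Two events that no OS sees together may both be seen together with a third event $\beta$. The coordinator then uses the occurrences of $\beta$ to align the two logs. Local errors can shift this alignment, and we now measure what that costs.

**Definition 3.** An ordered pair $(\alpha,\beta)$ of adjacent events is a *hinge* if $\beta$ has a neighbor $\gamma\neq\alpha$ that is not adjacent to $\alpha$. For $\beta\in\Sigma_i$, let $w_i(\beta)$ be the least cost in $[R_i]$ of an error action involving $\beta$. With $\min\emptyset=\infty$, define
$$\mu=\min_{(\alpha,\beta)\text{ hinge}}\ \sum_{i\in I(\alpha,\beta)}w_i(\beta),$$
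$$\nu=\min_{(\alpha,\beta)\text{ hinge}}\ \min_{\xi\in\{\epsilon,\alpha\}}\ \sum_{i\in I(\alpha,\beta)}\min\big([R_i]_{\beta,\xi},[R_i]_{\xi,\beta}\big).$$

Clearly $1\le\mu\le\nu$. In the situation of the definition, $(\gamma,\beta)$ is also a hinge, and the sets $I(\alpha,\beta)$ and $I(\gamma,\beta)$ are disjoint.

### A. Budgets Below $\mu$

**Lemma 5.** Let $u$ and $v$ be confusable under local errors with budget $c$.

1. For every event $\alpha$, the counts $|u|_\alpha$ and $|v|_\alpha$ differ by at most $2c$. For every site $i$ and prefix $u'$ of $u$, there is a prefix $v'$ of $v$ such that $|u'|_\alpha$ and $|v'|_\alpha$ differ by at most $2c$ for all $\alpha\in\Sigma_i$.
2. If $c<\mu$ and $(\alpha,\beta)$ is a hinge, then $|u|_\beta=|v|_\beta$. Moreover, for every $j$, the numbers of letters $\alpha$ preceding $\beta_j$ in $u$ and in $v$ differ by at most $2c$.

The prefix $v'$ in the first statement depends on the site. The second statement lets us reorder $v$ so that one prefix serves all sites.

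**Lemma 6** (Bounded lag). Let the architecture be tame, and let $u$ and $v$ be confusable under local errors with budget $c<\mu$. Then there is a word $z$ with $\lambda(z)=u$ and $\rho(z)\sim v$ in which no lag ever exceeds $2c+1$ in absolute value.

A finite automaton reading such a word can guess and check all the local errors. This reduces verification to Lemma 2.

**Remark 1.** Local errors below $\mu$ cannot in general be replaced by boundedly many global errors. For the sites $\{\alpha,\beta\}$, $\{\beta,\gamma\}$, $\{\alpha,\gamma\}$ with unit costs, we have $\mu=\infty$. The words $(\alpha\beta\gamma)^n$ and $(\alpha\gamma\beta)^n$ are confusable with local budget 1. They need global budget at least $n/2$, because $\sim$ is equality here and the first word has $n$ disjoint factors $\alpha\beta$ while the second has none.

### B. Budgets From $\nu$ On

Suppose $\nu<\infty$. Choose a hinge $(\alpha,\beta)$ and $\xi\in\{\epsilon,\alpha\}$ attaining $\nu$, and choose $\gamma$ as in Definition 3. Given a step language $W$ and $N\ge0$, put $K=8N+5$ and
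$$L_1=\big((\alpha\gamma)^*\beta\big)^*\,\xi,\qquad L_2=\xi\,\big(\alpha\beta\,(W\beta)^*\big)^K.\tag{2}$$

The letters $\beta$ divide a run into blocks. A block of $L_2$ taken from $W$ performs one step $y\to x$, with the input written in $\gamma$ and the output in $\alpha$. A block of $L_1$ has equally many letters $\alpha$ and $\gamma$. If the logs containing $\alpha$ are displaced by one $\beta$, matching the two runs feeds the output of each block into the input of the next. The displacement is paid for only at the two ends of the run.

**Lemma 7.** If $W$ terminates, then some pair in $L_1\times L_2$ is confusable under local errors with budget $\nu$. Otherwise, no pair in $L_1\times L_2$ is confusable with budget $N$, under either type of error and any ERMs.

**Theorem 2.** For arbitrary local ERMs, Problem 1 under local errors is NL-complete if the architecture is tame and $c<\mu$. It is undecidable if the architecture is not tame or $c\ge\nu$.

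**Corollary 1** (Exact threshold). Assume one of the following.

- (a) Whenever site $i$ shares an event $\beta$ with another site, $w_i(\beta)=\min([R_i]_{\beta,\epsilon},[R_i]_{\epsilon,\beta})$. This includes all ERMs without replacements.
- (b) The cost of an error action, finite or infinite, depends only on whether it is a deletion, an insertion, or a replacement.

Then $\mu=\nu$. Hence Problem 1 under local errors is NL-complete if the architecture is tame and $c<\mu$, and undecidable in every other case.

To see this, take a hinge attaining $\mu$, if there is one. Its event $\beta$ is shared, so under (a) the choice $\xi=\epsilon$ gives $\nu\le\mu$. Under (b), choose $\xi=\alpha$ if replacement is a cheapest type, and $\xi=\epsilon$ otherwise.

For unit costs, the threshold is the least number of sites that observe both events of a hinge. A graph has no hinge exactly when it is a disjoint union of cliques. So, with unit costs, verification is decidable for *every* local budget if and only if the sharing graph is one clique together with any number of isolated vertices.

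**Example 1.** Let $\Sigma_1=\{\alpha,\beta\}$ and $\Sigma_2=\{\beta,\gamma\}$, with unit costs. This architecture is tame and $\mu=\nu=1$. Verification is NL-complete for every global budget and undecidable for local budget 1. If each site is replaced by $r$ copies, it is NL-complete for local budgets below $r$ and undecidable from $r$ on. ∎

**Example 2.** The running example of [2] has $\Sigma_1=\{\alpha_{12},\beta_{13}\}$, $\Sigma_2=\{\alpha_{12},\sigma_2\}$, and $\Sigma_3=\{\beta_{13},\gamma_3\}$, where the subscripts name the observing sites. Its local ERMs satisfy (a). Its sharing graph is a four-vertex path, so verification on this architecture is undecidable for all budgets and both types of error. With only the first two sites, the architecture is tame. Each of them can insert $\alpha_{12}$ at cost 1, so $\mu=\nu=1$. ∎

## VI. Discussion and Comparison of the Two Error Types

Table I summarizes the classification.

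**Table I.** Complexity of Problem 1. The last two columns assume (a) or (b) of Corollary 1.

| Architecture | Global, any $c$ | Local, $c<\mu$ | Local, $c\ge\mu$ |
|---|---|---|---|
| Tame | NL-complete | NL-complete | Undecidable |
| Not tame | Undecidable | Undecidable | Undecidable |

A designer might settle for a test that certifies only systems with a wide safety margin. With unit costs, the local budget $m|Q|$ defeats every system in which $Q_1$ and $Q_2$ are reachable, since it suffices to erase the logs of a shortest run to each set. Even a margin of almost this order cannot be certified.

**Theorem 3.** Fix an architecture, local ERMs with $\nu<\infty$, a global ERM, and a rational $0<\theta<1$. No algorithm does both of the following:

1. It accepts every instance that is distinguishable under each type of error with budget $\nu+\lfloor|Q|^\theta\rfloor$.
2. It rejects every instance that is not distinguishable under local errors with budget $\nu$.

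Real sites have finite memory. Restricting the length of the logs makes every case decidable, but the same boundary then appears in the complexity.

**Theorem 4.** Modify Problem 1 by adding an input $\kappa$, in binary, and considering only logs with $|\tau^{(i)}|\le\kappa$ for all $i$. The cases that are NL-complete in Theorems 1 and 2 remain NL-complete. The cases that are undecidable there become PSPACE-hard.

**Remark 2.** For ERMs satisfying neither condition of Corollary 1, it can happen that $\mu<\nu$. Our results do not settle the budgets $\mu\le c<\nu$ on tame architectures for such ERMs.

## VII. Conclusion

For a fixed architecture and budget, global and local errors both allow polynomial-time estimation from given logs, but they differ sharply in verification. Global errors leave the error-free decidability boundary unchanged. Local errors make verification undecidable once the budget pays for displacing one log against another by one shared event. For the cost models of Corollary 1, we determined this budget exactly and showed that every smaller budget is tractable on tame architectures. Closing the gap in Remark 2 would extend the classification to all ERMs.

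## Appendix

### Proof of Lemma 1

For $\Gamma\subseteq\Sigma_{\mathcal I}$, let $B_\Gamma$ be the set of balanced words over $\Gamma\cup\bar\Gamma$. We prove the statement for $u,v\in\Gamma^*$ by induction on $|\Gamma|$. The case $\Gamma=\emptyset$ is trivial.

For nonempty $\Gamma$, consider the complement of the graph induced on $\Gamma$. If it is connected, Wolk's theorem gives Case 1 below. Otherwise Case 2 holds.

*Case 1: some $\alpha\in\Gamma$ has no neighbor in $\Gamma$.* A word is in $B_\Gamma$ exactly when it has equally many letters $\alpha$ and $\bar\alpha$, and erasing them leaves a word of $B_{\Gamma\setminus\{\alpha\}}$. By Fact 1, $u\sim v$ exactly when $|u|_\alpha=|v|_\alpha$ and the two words are equivalent after erasing $\alpha$. The claim follows by induction.

*Case 2: $\Gamma$ splits into nonempty sets $\Gamma_1,\Gamma_2$, with every event of one adjacent to every event of the other.* Then
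$$B_\Gamma=(B_{\Gamma_1}\cup B_{\Gamma_2})^*.\tag{3}$$
The inclusion $\supseteq$ is clear. For $\subseteq$, cut a balanced word into maximal factors over $\Gamma_1\cup\bar\Gamma_1$ or $\Gamma_2\cup\bar\Gamma_2$. A factor changes only the lags of its own part. These lags vanish at its end, because either the word ends or a letter of the other part follows. So every factor is balanced.

Suppose $u\sim v$, and cut both words into maximal factors over $\Gamma_1$ or $\Gamma_2$. Two occurrences from one part lie in the same factor exactly when no occurrence from the other part separates them. By Fact 1, the $j$-th factors of $u$ and $v$ therefore consist of the same occurrences and are equivalent. Induction and (3) give the required balanced word. The converse follows from (3), induction, and the compatibility of $\sim$ with concatenation. ∎

### Proof of Lemma 2

For $\Pi\subseteq\mathbb Z^d$, let $\Pi^\oplus$ be the set of finite sums of elements of $\Pi$, including $0$. For an integer $H\ge1$, call a set *$H$-small* if it is a union of sets $b+\Pi^\oplus$ in which all entries of $b$ and of the vectors in $\Pi$ have absolute value at most $H$.

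*Claim A. If $X\subseteq\mathbb Z^{d+1}$ is $H$-small, then $\{x\mid(x,0)\in X\}$ is $2H^2$-small.*

Write $(x,0)=b+\pi_1+\dots+\pi_r$ with $\pi_j\in\Pi$, where $b+\Pi^\oplus$ is one of the sets forming $X$. The last coordinates of these terms are integers in $[-H,H]$ with sum zero.

Any such family can be ordered so that all partial sums lie in $(-H,H]$: append a nonnegative term when the current sum is at most zero, and a negative term otherwise. If there are more than $2H$ terms, two nonempty partial sums coincide, and the family splits into two smaller zero-sum families.

Hence the terms can be partitioned into groups of size at most $2H$, each with last coordinate summing to zero. Let $b'$ be the sum of the group containing $b$, and let $\Pi'$ consist of the sums of the other groups. The set $b'+\Pi'^\oplus$ contains $(x,0)$, lies in $X$, and has last coordinate zero throughout. This proves the claim.

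*Claim B. Let $X_{st}\subseteq\mathbb Z^d$ be $H$-small for all $s,t\in\{1,\dots,n\}$. For fixed $s,t$, the union of the sets $X_{s_0s_1}+\dots+X_{s_{k-1}s_k}$ over all walks $s=s_0,\dots,s_k=t$ is $H'$-small, where $H'=Hn\big(n+(2H+1)^d+1\big)$.*

The empty walk contributes only $0$. Let $x$ be a sum along a nonempty walk, with step $e$ contributing an element of $b_e+\Pi_e^\oplus$, and put $\Pi=\bigcup_e\Pi_e$. For each vector of $\Pi$, mark one step $e$ whose set $\Pi_e$ contains it. For each visited vertex, mark one incident step. At most $r=n+(2H+1)^d$ steps are marked.

While there are $n$ consecutive unmarked steps, remove a nonempty closed subwalk from among them. At most $(r+1)n$ steps remain. Let $b'$ be the sum of their vectors $b_e$. Let $C$ contain, for each removed closed walk, the sum of its vectors $b_e$. Then $x\in b'+(\Pi\cup C)^\oplus$, and all these vectors have entries bounded by $H'$.

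Every element of $b'+(\Pi\cup C)^\oplus$ is a sum along a walk from $s$ to $t$. Indeed, each vector of $\Pi$ is available at a retained step. Each removed closed walk can be inserted any number of times, because its vertices are still visited. This proves the claim.

Now consider an $n$-state automaton whose transitions carry a label in $\Gamma\cup\bar\Gamma\cup\{\epsilon\}$ and a weight in $\{-1,0,1\}^d$. We show that, for any two states, the total weights of the paths between them with label in $B_\Gamma$ form a $p_{\Gamma,d}(n)$-small set, for a polynomial $p_{\Gamma,d}$. We use induction on $|\Gamma|$, for all $d$ at once.

- For $\Gamma=\emptyset$, apply Claim B to the individual transitions.
- In Case 1 of the previous proof, add a coordinate equal to $1$ on $\alpha$, to $-1$ on $\bar\alpha$, and to $0$ elsewhere. Relabel $\alpha$ and $\bar\alpha$ by $\epsilon$. Apply the induction hypothesis in dimension $d+1$, and then Claim A.
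- In Case 2, let $X_{st}$ be the set of weights of paths from $s$ to $t$ with label in $B_{\Gamma_1}\cup B_{\Gamma_2}$. Apply the induction hypothesis, (3), and Claim B.

Given NFAs $A_1,A_2$, form the product automaton that accepts the words $z$ with $\lambda(z)\in L(A_1)$ and $\rho(z)\in L(A_2)$. Give every transition weight 1. A nonempty $H$-small subset of $\mathbb Z$ has an element of absolute value at most $H$. So if the product accepts a balanced word, it does so along a path of polynomial length.

A nondeterministic machine can guess this path while storing only the current state, the number of steps, and the $|\Sigma_{\mathcal I}|$ lags. This takes logarithmic space. Lemma 1 completes the proof. ∎

### Proof of Lemma 3

Write $\langle q,p\rangle=\gamma^q\alpha^p$. The language $\langle q,p\rangle^+$ gives the steps $jq\to jp$ for $j\ge1$.

1) Halting of deterministic two-counter machines started with empty counters is undecidable [13]. Name the counters 2 and 3, and give the instructions distinct primes $p_\ell\ge5$, with instruction 1 initial. Encode instruction $\ell$ with counter values $n_2,n_3$ by $p_\ell2^{n_2}3^{n_3}$. Let $W$ consist of the word $\langle1,p_1\rangle$ and the following languages, one item for each instruction $\ell$.

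- "Increment $k$ and go to $\ell'$" contributes $\langle p_\ell,kp_{\ell'}\rangle^+$.
- "If $k$ is positive, decrement it and go to $\ell'$, else go to $\ell''$" contributes $\langle kp_\ell,p_{\ell'}\rangle^+$ and $\{\langle p_\ell,p_{\ell''}\rangle^j : k\nmid j\}$.
- "Halt" contributes $\langle p_\ell,0\rangle^+$.

The only successor of 1 is the initial code. The only successor of a code is the next code, or 0 at a halting instruction. So $W$ terminates exactly when the machine halts.

2) Take a deterministic polynomial-space Turing machine and an input on which it uses at most $s$ cells. Assign distinct primes to all pairs (cell, symbol), to all pairs (head position, control state), and to loading stages $0,\dots,s-1$. Polynomially many primes are needed, so they can be chosen of polynomial magnitude. A configuration is encoded by the product of its $s+1$ primes.

Let $r_0,\dots,r_{s-1}$ be the loading primes, $r_s$ the prime of the initial head position and state, and $t_k$ the prime of the initial content of cell $k$. Let $W$ consist of:

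- $\langle1,r_0\rangle$, and $\langle r_{k-1},r_kt_k\rangle^+$ for $1\le k\le s$;
- $\langle q,p\rangle^+$ for each move at each cell, where $q$ and $p$ are the products of the two affected primes before and after the move;
- $\langle q,0\rangle^+$ for each prime $q$ whose control state is accepting.

This language has an NFA of polynomial size, and it terminates exactly when the machine accepts. Take $M$ to be the product of all the primes. ∎

### Proof of Lemmas 4 and 7

In the setting of Lemma 4, put $\#=\eta\beta$ and $\xi=\epsilon$. In the setting of Lemma 7, put $\#=\beta$ and $\eta=\beta$. In both settings, a word of $L_2$ has the form $\xi v$ with
$$v=b_1\#\,b_2\#\cdots b_n\#.$$
Here $K$ of the blocks $b_j$ are the single letters $\alpha$ that open the $K$ rounds, and the other blocks belong to $W$. Put $x_j=|b_j|_\alpha$ and $y_j=|b_j|_\gamma$.

*Suppose $W$ terminates.* In each round, choose the blocks from $W$ along a chain $1\to\cdots\to0$. Then
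$$y_1=0,\qquad y_{j+1}=x_j\quad(1\le j<n),\qquad x_n=0.\tag{4}$$

For Lemma 4, let $u=\eta(\alpha\gamma)^{x_1}\beta\cdots\eta(\alpha\gamma)^{x_n}\beta\in L_1$. The words $u$ and $v$ have the same projections on $\{\alpha,\beta\}$ and on $\{\beta,\eta\}$. By (4),
$$P_{\gamma\eta}(u)=\eta\gamma^{x_1}\cdots\eta\gamma^{x_n}=\gamma^{y_1}\eta\cdots\gamma^{y_n}\eta=P_{\gamma\eta}(v).$$
No other pair of the four events is adjacent, so $u\sim v$.

For Lemma 7, let $u=(\alpha\gamma)^{y_1}\beta\cdots(\alpha\gamma)^{y_n}\beta$, so that $u\xi\in L_1$. The words $u\xi$ and $\xi v$ have the same projection on $\{\beta,\gamma\}$ and, by (4), the same number of letters $\alpha$. No site observes both $\alpha$ and $\gamma$. Hence every site outside $I(\alpha,\beta)$ obtains the same log from both words.

Put $s=\alpha^{x_1}\beta\cdots\alpha^{x_{n-1}}\beta$. By (4), a site $i\in I(\alpha,\beta)$ obtains
$$P_i(u\xi)=\beta\,s\,\xi,\qquad P_i(\xi v)=\xi\,s\,\beta.$$
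One action $(\beta,\xi)$ on each log turns both into $\xi s\xi$. Alternatively, one action $(\xi,\beta)$ on each turns both into $\beta s\beta$. Choosing the cheaper option at every site gives common logs, at total cost $\nu$ for each word.

*Suppose $W$ does not terminate.* Let $S$ be the set of numbers reachable from 1. It contains 1, does not contain 0, and is closed under $\to$. For a word $\omega$, define:

- $f(\omega)$, the number of maximal runs of $\alpha$ in $P_{\alpha\beta}(\omega)$ whose length is in $S$;
- $g(\omega)$, the number of maximal runs of $\gamma$ in $P_{\gamma\eta}(\omega)$ whose length is in $S$.

Put $\varphi=f-g$. An error action induces at most one insertion, deletion, or replacement in each two-letter projection. Such an edit destroys at most two runs of a given letter and creates at most two. So it changes each of $f$ and $g$ by at most 2.

Take any $u\xi\in L_1$ and $\xi v\in L_2$. Then $\varphi(u)=0$. In $v$, each of the $K$ opening blocks contributes 1 to $\varphi$. Every other block contributes at least 0, since $y_j\in S$ implies $x_j\in S$. Thus $\varphi(v)\ge K$. Attaching $\xi$ affects only $f$, so
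$$\varphi(\xi v)-\varphi(u\xi)\ge K-4>8N.\tag{5}$$

Suppose both words can produce $\tau$ with budget $N$, and pick $i\in I(\alpha,\beta)$. Under either type of error, the projections of both words on $\{\alpha,\beta\}$ are within $N$ edits of $P_{\alpha\beta}(\tau^{(i)})$. Their values of $f$ therefore differ by at most $4N$. A site in $I(\gamma,\eta)$ gives the same bound for $g$. This contradicts (5). ∎

### Proof of Theorem 1

Let the architecture be tame. For $j=1,2$, build an NFA $A_j$ on $Q\times\{0,\dots,c\}$. It simulates a run of $G$ to $Q_j$, guesses a script for the observable projection, accumulates the cost, and reads the second components of the script. This is the system modification of [2].

The set $L_1\times L_2$ contains a confusable pair exactly when $A_1$ and $A_2$ accept equivalent words. The construction takes logarithmic space, also when $c$ is a unary input. Lemma 2 and closure under complement give membership in NL.

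For NL-hardness, take a directed graph with vertices $s,t$, and label its edges by an unobservable event. Add an isolated state $q$, and put $Q_0=\{s,q\}$, $Q_1=\{t\}$, and $Q_2=\{q\}$. Under either type of error, this instance is distinguishable exactly when $t$ is unreachable from $s$.

If the architecture is not tame, apply Lemma 3 and Lemma 4 with $N=c$. ∎

### Proof of Lemma 5

Fix common logs $\tau$. At every site $i$, fix scripts from $P_i(u)$ and from $P_i(v)$ to $\tau^{(i)}$ that respect the two budgets. Together, all these scripts cost at most $2c$, so they contain at most $2c$ error actions.

1) An error action changes the count of any event by at most one. This gives the first assertion. For the second, cut the first script of site $i$ where it has consumed $P_i(u')$. Cut the second script where it has produced the same prefix of $\tau^{(i)}$. Let $v'$ be a prefix of $v$ whose projection is the part consumed by the second script, and count in the same way.

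2) Choose $\gamma$ as in Definition 3. For each site $i$ observing $\beta$, let $n_i$ be the number of error actions involving $\beta$ in its two scripts. Each of these actions changes the count of $\beta$ by exactly one. Hence $n_i$ is at least $\big||u|_\beta-|v|_\beta\big|$ and has the same parity.

If $|u|_\beta\ne|v|_\beta$, then $n_i\ge1$ at every site of the disjoint sets $I(\alpha,\beta)$ and $I(\gamma,\beta)$. Both pairs are hinges, so the total cost is at least $2\mu>2c$, which is impossible. Thus $|u|_\beta=|v|_\beta$, and every $n_i$ is even.

If $n_i\ge2$ for all $i\in I(\alpha,\beta)$, the cost is again at least $2\mu$. So some $i\in I(\alpha,\beta)$ has $n_i=0$. Both scripts of this site send the $j$-th $\beta$ of their input to the $j$-th $\beta$ of $\tau^{(i)}$. Cutting them there and counting the letters $\alpha$ proves the statement. ∎

### Proof of Lemma 6

Draw an arc from one occurrence in $v$ to a later one whenever their events are equal or adjacent. By Fact 1, every topological ordering of this acyclic graph spells a word equivalent to $v$.

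Fix a prefix $u'$ of $u$. Call an occurrence $\alpha_p$ a *seed* if $p\le|u'|_\alpha-2c$. All seeds occur in $v$, by Lemma 5.1. Let $J(u')$ be the set of occurrences from which a seed is reachable, including the seeds themselves. It contains at least $|u'|_\gamma-2c$ occurrences of each event $\gamma$. We claim that
$$\gamma_q\in J(u')\quad\Longrightarrow\quad q\le|u'|_\gamma+2c.\tag{6}$$

Take a shortest directed path from $\gamma_q$ to a seed $\alpha_p$. Nonconsecutive vertices of this path carry distinct, nonadjacent events, since otherwise an arc would shorten it. If the path has at least three vertices, consecutive vertices also carry distinct events. Indeed, if two consecutive vertices carried the same event, the vertex just before or just after them would be joined to both. In that case, therefore, the events form an induced path in the sharing graph. By tameness, the path has at most three vertices.

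*One or two vertices.* Some site observes both $\alpha$ and $\gamma$. Let $v'$ be the prefix given for this site by Lemma 5.1. Since $|v'|_\alpha\ge|u'|_\alpha-2c\ge p$, the prefix $v'$ contains $\alpha_p$, and hence $\gamma_q$. Thus $q\le|v'|_\gamma\le|u'|_\gamma+2c$.

*Three vertices $\gamma_q,\beta_j,\alpha_p$.* Both $(\alpha,\beta)$ and $(\gamma,\beta)$ are hinges, so Lemma 5.2 applies to each. At most $p-1$ letters $\alpha$ precede $\beta_j$ in $v$. Hence at most $p-1+2c<|u'|_\alpha$ precede it in $u$, which means that $\beta_j$ lies in $u'$. At least $q$ letters $\gamma$ precede $\beta_j$ in $v$, so at least $q-2c$ precede it in $u$. Therefore $|u'|_\gamma\ge q-2c$.

This proves (6). For every event, its counts in $u'$ and in $J(u')$ thus differ by at most $2c$.

Let $J_t=J(u')$ for the prefix $u'$ of length $t$. These sets increase with $t$, are closed under predecessors, and satisfy $J_0=\emptyset$. Build $z$ in rounds. In round $t=1,\dots,|u|$, write the $t$-th letter of $u$, followed by the occurrences of $J_t\setminus J_{t-1}$, barred and in their order in $v$. In a final round, write the remaining occurrences of $v$ in the same way.

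Then $\lambda(z)=u$. The barred letters follow a topological ordering, so $\rho(z)\sim v$. At the end of each round, every lag lies in $[-2c,2c]$; for the final round this is Lemma 5.1. Within a round, a lag rises by at most one and then only decreases. All lags therefore stay in $[-2c,2c+1]$. ∎

### Proof of Theorem 2

Undecidability follows from Lemma 3 together with Lemma 4 or Lemma 7, taking $N=c$. NL-hardness was shown in the proof of Theorem 1.

Now let the architecture be tame and $c<\mu$. We define an NFA $\mathcal T$ over $\Sigma_{\mathcal I}\cup\bar\Sigma_{\mathcal I}$ that does not depend on $G$. While reading $z$, it guesses at each site $i$ a script for $P_i(\lambda(z))$ and a script for $P_i(\rho(z))$, making insertions on $\epsilon$-transitions. It stores:

- the total cost so far on each of the two sides;
- for each site, which of the two produced logs is ahead, and the suffix by which it is ahead.

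It blocks if a cost exceeds $c$, if at some site neither log is a prefix of the other, or if a stored suffix is longer than $|\Sigma_{\mathcal I}|(2c+1)+2c$. It accepts when all stored suffixes are empty.

If $\mathcal T$ accepts $z$, then $\lambda(z)$ and $\rho(z)$ are confusable. Conversely, suppose both can produce $\tau$ and all lags of $z$ are at most $2c+1$ in absolute value. Let $\mathcal T$ guess the scripts leading to $\tau$. The two partial logs at site $i$ are always prefixes of $\tau^{(i)}$, and their lengths differ by at most $|\Sigma_i|(2c+1)+2c$. So $\mathcal T$ accepts $z$ along a run that produces $\tau$.

Put
$$L_1'=\{\rho(z)\mid z\in L(\mathcal T),\ \lambda(z)\in L_1\}.$$
A product construction gives, in logarithmic space, an NFA for $L_1'$ with $O(|Q|)$ states.

Equivalent words can produce exactly the same logs under local errors. So if a word of $L_1'$ is equivalent to a word of $L_2$, then $L_1\times L_2$ contains a confusable pair. Conversely, given a confusable pair $(u,v)\in L_1\times L_2$, the word $z$ of Lemma 6 is accepted by $\mathcal T$. Then $\rho(z)\in L_1'$ and $\rho(z)\sim v$. Lemma 2, applied to $L_1'$ and $L_2$, gives membership in NL. ∎

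### Proof of Theorem 3

For a given $W$, the languages (2) are realized by a system with $O(N+1)$ states, where the constant depends on $W$. Since $\theta<1$, we can compute an $N$ for which this system satisfies $\nu+|Q|^\theta\le N$. By Lemma 7, the algorithm must reject the instance if $W$ terminates and accept it otherwise. This contradicts Lemma 3.1. ∎

### Proof of Theorem 4

Consider first a case that is NL-complete without the cap. By Lemma 2 and the reductions above, if a confusable pair exists, then one exists whose common logs have length at most $p'(|Q|)$, for a fixed polynomial $p'$. In the global case, the logs are projections of the short words of Lemma 2. In the local case, each log is longer than the short word of $L_2$ by at most $c$.

If $\kappa\ge p'(|Q|)$, the cap can therefore be ignored. Otherwise, add to $A_1$ or to $\mathcal T$ one counter per site. It records the length of the produced log and blocks above $\kappa$. The resulting automata have polynomial size, and Lemma 2 applies again. The NL-hardness reduction needs only empty logs, so it is unaffected.

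In a case that is undecidable without the cap, take $(W,M)$ from Lemma 3.2 and use (1) or (2) with $N=c$. If $W$ does not terminate, there is no confusable pair of any length.

If $W$ terminates, a shortest chain from 1 to 0 has at most $M$ steps, with all values at most $M$. The confusable words constructed above then have at most $K(M+1)$ blocks, each of length at most $2M+2$ including its separators. Their common logs have length at most
$$\kappa=K(M+1)(2M+2)+2.$$
This number can be computed in binary in polynomial time. Since PSPACE is closed under complement, the capped problem is PSPACE-hard. ∎
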